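# Polylogarithmic Regret for Projection-Free Online Learning of Low-Rank Matrices with Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained online convex optimization over the trace norm ball and over positive semidefinite matrices of bounded trace. On these domains, a projection needs a full spectral decomposition, whereas a linear optimization needs one leading singular pair. For strongly convex losses, the best known guarantees with one linear optimization per round are $O(T^{2/3})$ regret and $O(T^{5/6})$ cumulative constraint violation (CCV). We give a deterministic method with the same number of linear optimizations, $\tilde O(\min\{k,\sqrt T\})$ regret against every feasible comparator of rank $k$, and $\tilde O(\sqrt T)$ CCV. The regret is therefore *polylogarithmic* against comparators of constant rank. The method needs no smoothness, eigengap or warm start, and it knows neither the rank nor the modulus of strong convexity. Both bounds are optimal up to logarithmic factors: the regret among deterministic methods of this kind, and the CCV among all methods. Finally, a randomized implementation attains the same bounds without any oracle, in $\tilde O(n^2)$ amortized time per round for $n\times n$ matrices.

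## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a decision $X_t$ from a convex domain $\mathcal K$, after which an adversary reveals a convex loss $f_t$. The learner's regret against a comparator $U$ is

$$\mathrm{Regret}_T(U)=\sum_{t=1}^T f_t(X_t)-\sum_{t=1}^T f_t(U).$$

In constrained OCO (COCO), the adversary also reveals a convex constraint $g_t(X)\le0$. The comparator must satisfy all of these constraints, and the learner must control the cumulative constraint violation (CCV)

$$Q_T=\sum_{t=1}^T g_t^+(X_t),\qquad g_t^+=\max\{g_t,0\}.$$

With projections onto $\mathcal K$, strongly convex losses admit $O(\log T)$ regret and $\tilde O(\sqrt T)$ CCV (Sinha and Vaze 2024). Projection-free methods use linear optimization instead. Their main application, from Hazan and Kale (2012) onward, is learning a low-rank matrix under a bound on its trace norm.

The saving in computation has so far been expensive. For strongly convex losses, Wang, Wan and Zhang (2025) obtain $O(T^{2/3})$ regret and $O(T^{5/6})$ CCV. They ask whether this CCV, which is worse than their bound for general convex losses, can be improved. Their experiments use a strongly convex loss over the trace norm ball, which suggests a more ambitious question: *on this domain, can one leading singular pair per round deliver the guarantees of a projection?*

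In this paper, we show that the answer is governed by the rank of the comparator. Against rank $k$, the optimal regret of deterministic methods is $\tilde\Theta(\min\{k,\sqrt T\})$, and it is compatible with the optimal $\tilde\Theta(\sqrt T)$ CCV.

A low-rank comparator does not make projections easy. The adversary can drive the projected iterates to full rank, and truncating them is discontinuous wherever singular values cluster. We address this with three ideas.

1. We replace the hard threshold of the projection by one with an exponential tail. Small eigenvalues of the decision then move slowly, so the corresponding eigenvectors rarely need recomputing.
2. We cap the number of eigenvectors in each recomputation. Reaching the cap certifies a gain against *every* rank-$k$ comparator, and this gain pays for restarting with a softer threshold.
3. We periodically recenter at a low-rank approximation of the average decision, at a cost covered by strong convexity.

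**Contributions.**

- For strongly convex losses, we obtain $\tilde O(\min\{k,\sqrt T\})$ regret and $\tilde O(\sqrt T)$ CCV with one linear optimization per round on average. The bound holds for all ranks at once and extends to approximately low-rank comparators. To our knowledge, the rank-dependent regret is new even without time-varying constraints.
- We give an implementation that needs no oracle and runs in nearly linear amortized time for square matrices.
- We prove lower bounds that match both guarantees up to logarithmic factors.

## 2 Related Work

| Methods | Domain | Losses | Cost per round | Regret | CCV |
|---|---|---|---|---|---|
| Sinha and Vaze (2024) | any | str-cvx | projection | $O(\log T)$ | $\tilde O(\sqrt T)$ |
| Garber and Kretzu (2024) | any | cvx | LO | $\tilde O(T^{3/4})$ | $O(T^{7/8})$ |
| Wang et al. (2025); Sarkar et al. (2025) | any | cvx | LO | $\tilde O(T^{3/4})$ | $\tilde O(T^{3/4})$ |
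| Wang et al. (2025) | any | str-cvx | LO | $O(T^{2/3})$ | $O(T^{5/6})$ |
| **Theorem 3** | trace | str-cvx | LO | $\tilde O(\min\{k,\sqrt T\})$ | $\tilde O(\sqrt T)$ |
| **Theorem 4** | trace | str-cvx | $\tilde O(n^2)$ time | $\tilde O(\min\{k,\sqrt T\})$ | $\tilde O(\sqrt T)$ |
| **Theorem 5** | trace | str-cvx | LO, deterministic | $\Omega(\min\{k,\sqrt T\})$ | $\Omega(\sqrt T)$ |

Table 1: Guarantees for COCO. LO denotes one linear optimization, costs are amortized, and $k$ is the rank of the comparator.

### 2.1 Projection-Free Online Convex Optimization

Online Frank-Wolfe (OFW) has $O(T^{3/4})$ regret (Hazan and Kale 2012), and its strongly convex variants have $O(T^{2/3})$ regret (Wan and Zhang 2021; Kretzu and Garber 2021). For general domains, the dimension-free $T^{3/4}$ rate is optimal (Aggarwal 2026; Sinha 2026; Weibel et al. 2026). These lower bounds use specially constructed domains.

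For linear losses, matrix multiplicative weights (Tsuda, Rätsch and Warmuth 2005) has constant-rank sketches with $\tilde O(\sqrt T)$ regret (Allen-Zhu and Li 2017; Carmon et al. 2019). They require the loss to be independent of the current random decision, and they do not control nonlinear quantities such as $g_t^+$.

Closest in spirit to our work is Allen-Zhu et al. (2017). They minimize a fixed smooth and strongly convex function over the trace norm ball at a linear rate, using rank-$k$ decompositions when the minimizer has rank $k$. Garber (2026) gives a recent offline method over the spectrahedron. Garber (2020) analyzes stochastic gradient descent with low-rank projections, given an eigengap and a warm start. None of these results covers adversarial losses.

### 2.2 Constrained Online Convex Optimization

Sinha and Vaze (2024) reduce COCO to OCO by weighting $g_t^+$ with the derivative of a Lyapunov function. Wang et al. (2025) and Sarkar et al. (2025) combine this reduction with adaptive variants of OFW, improving on Garber and Kretzu (2024). We use a staged form of the exponential Lyapunov function, with restarts as in Wang et al. (2025).

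A separate line of work obtains dimension-dependent violation bounds by operating on the intersection of all past constraints (Balasundaram, Mahendran and Vaze 2026; Sarkar and Chakrabartty 2026).

## 3 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order, and $\sigma_{>k}(U)=\sum_{j>k}\sigma_j(U)$. Scalar functions act on symmetric matrices through their eigenvalues.

**Assumption 1.** The domain $\mathcal K$ is either $\mathcal S=\{X\in\mathbb R^{n\times n}:X\succeq0,\ \mathrm{tr}X\le1\}$, or the ball $\{X\in\mathbb R^{p\times q}:\sum_j\sigma_j(X)\le1\}$, in which case $n=p+q$.

**Assumption 2.** The functions $f_t$ and $g_t$ are convex, with subgradients of norm at most $G$ on $\mathcal K$. They may be chosen after $X_t$ is seen. The learner observes $\nabla f_t(X_t)$, $\nabla g_t(X_t)$ and $g_t(X_t)$.

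**Assumption 3.** Some $U\in\mathcal K$ is *feasible*, meaning that $g_t(U)\le0$ for all $t$.

Other radii reduce to Assumption 1 by scaling. We put $L=\lceil\ln(nT)\rceil+12$, and $\tilde O$ hides powers of $L$.

**Definition 1.** A function $f$ is $\alpha$-strongly convex if $f(U)\ge f(X)+\langle\nabla f(X),U-X\rangle+\frac\alpha2\|U-X\|^2$ for all $X,U\in\mathcal K$.

The diameter of $\mathcal K$ lies in $[1,2]$, so Assumption 2 forces $\alpha\le2G$. The linear optimization oracle returns an extreme point of $\mathcal K$ maximizing a given linear function. Its answers have rank at most one.

**Definition 2.** A method is a *one-call method* if it has made at most $t$ oracle calls when it submits $X_t$, and $X_t$ lies in the linear span of the answers.

OFW started at the origin is a one-call method. We will use the following standard fact.

**Lemma 1.** If $v:\mathbb R\to\mathbb R$ is $c$-Lipschitz, then $\|v(Y)-v(Y')\|\le c\|Y-Y'\|$ for all symmetric $Y,Y'$.

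Indeed, if $(y_i,x_i)$ and $(y'_j,x'_j)$ are the eigenpairs, the square of the left side equals $\sum_{i,j}(v(y_i)-v(y'_j))^2\langle x_i,x'_j\rangle^2$.

To treat both domains together, let $\mathcal DX=X$ for $\mathcal S$, and let $\mathcal DX=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ for the ball. Then $\|\mathcal DX\|\le2\|X\|$, and the adjoint $\mathcal D^*$ maps $\mathcal S$ into $\mathcal K$. For $U\in\mathcal K$, the positive part $\bar U=(\mathcal DU)_+$ lies in $\mathcal S$ and satisfies $\mathcal D^*\bar U=U$. Its nonzero eigenvalues are the nonzero singular values of $U$.

## 4 Main Results

We first treat a known rank without time-varying constraints. We then remove this knowledge, add the constraints, and remove the oracle. Lower bounds come last. The proofs of the theorems and of Lemma 2 are in the appendices.

### 4.1 Algorithms for a Known Rank

The methods access the spectrum through one type of query.

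**Definition 3.** A query $\mathrm{Top}(Y,\theta,r)$, with threshold $\theta>0$ and budget $r$, has two possible outcomes.

- It reports an *overflow*. This is allowed only if $Y$ has at least $r$ eigenvalues above $\theta-7$.
- It returns $\hat Y=\theta I+N$, where $N\succeq0$ is given by fewer than $r$ eigenpairs, $\|\hat Y-\max(Y,\theta)\|\le1/(2T)$, and $\lambda_j(\hat Y)\le\max(\lambda_j(Y),\theta)$ for all $j$.

For $Y=\mathcal DX$, at most $r$ oracle calls answer the query exactly. We extract and subtract leading singular components of $X$ (leading eigencomponents for $\mathcal S$), and stop at the first value that is at most $\theta$. If $r$ values exceed $\theta$, we report an overflow. The tolerances in Definition 3 are needed only in Section 4.3.

**A local learner.** Consider linear gains $H_t$ with $\|H_t\|\le1$, and a center $Z\in\mathcal K$ of rank at most $k$. Define

$$\Psi(y)=\begin{cases}e^y,&y\le0,\\1+y+y^2/2,&y\ge0,\end{cases}\qquad\phi=\Psi'.$$

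For a step size $\gamma$ and a scale $s$, let $Y_t=\mathcal D(Z+\gamma\sum_{\tau<t}H_\tau)/s$. We would like to play $s\mathcal D^*\phi(Y_t-\nu_tI)$, where the multiplier $\nu_t$ enforces the trace bound. We approximate this matrix one spectral band at a time.

On $[-1,1]$, let $\beta(y)=\cos^2(\pi y/2)$ and $h(y)=e^{y/2}\cos(\pi y/2)$, and let both vanish elsewhere. Then $\sum_{i\in\mathbb Z}\beta(y-i)=1$. Moreover, $0\le h\le2$ and $h$ is $3$-Lipschitz. At step $t$, put $m=\lfloor\nu_{t-1}\rfloor$ and $w_t(y)=\sum_{i\ge m}\beta(y-i)$. For every $\nu\ge\nu_{t-1}$,

$$\phi(y-\nu)=\phi(y-\nu)\,w_t(y)+\sum_{i<m}e^{i-\nu}h(y-i)^2.\tag{1}$$

Let $\hat Y_\tau$ be the answer stored for step $\tau$, and let $\theta_\tau$ be its threshold. For band $i$, take the latest $\tau\le t$ with $\theta_\tau\le i-1$, and set

$$C_i=h(\hat Y_\tau-iI),\qquad\rho_i=3\eta e^{\nu_{t-1}-i},\qquad a_i=(1-\rho_i/\|C_i\|)_+,$$

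where $\eta=2\gamma/s$, and $a_i=0$ if $C_i=0$. The factor $a_i$ prevents an outdated band from claiming too much trace. Our approximation is

$$W_t(\nu)=\phi(\hat Y_t-\nu I)\,w_t(\hat Y_t)+\sum_{i=m-L+1}^{m-1}e^{i-\nu}a_i^2C_i^2.\tag{2}$$

> **Algorithm 1: Local learner**
>
> **Input:** center $Z$, rank $k\le n$, step size $\gamma$, and a limit $M\le T$ on the total number of steps
>
> 1. Set $\kappa=5kL^2$ and $s=\gamma\sqrt{M/\kappa}$.
> 2. Start a phase with $t=1$, $Y_1=\mathcal DZ/s$, $\hat Y_1=(Y_1)_+$, $\theta_1=0$ and $\nu_0=L$.
> 3. Let $\nu_t$ be the least $\nu\ge\nu_{t-1}$ with $\mathrm{tr}\,W_t(\nu)\le1/s$. Play $X_t=s\mathcal D^*W_t(\nu_t)$.
> 4. Receive $H_t$, and set $Y_{t+1}=Y_t+(\gamma/s)\mathcal DH_t$.
> 5. Let $b$ be the largest power of two dividing $t$. Set $\theta_{t+1}=\nu_t-2-\ln b$, and query $\mathrm{Top}(Y_{t+1},\theta_{t+1},\lceil e^9\kappa b\rceil)$.
> 6. On overflow, double $s$ and go to Step 2. Otherwise store the answer as $\hat Y_{t+1}$, increase $t$, and go to Step 3.

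The matrix $W_t(\nu)$ is positive semidefinite, and its trace decreases continuously to zero. Thus Step 3 is a scalar search, and $X_t\in\mathcal K$.

**Lemma 2.** After any number $M'\le M$ of steps, Algorithm 1 ensures, for every $U\in\mathcal K$ of rank at most $k$,

$$\sum_{\text{steps}}\langle H_t,U-X_t\rangle\le\frac{L\|U-Z\|^2}{\gamma}+97L\gamma M.$$

The budgets of its queries sum to $O(kL^3M')$.

**Strongly convex losses.** We run the local learner in doubling epochs. Recentering at an average follows Hazan and Kale (2014) and Cutkosky and Orabona (2018). Here the average is also truncated to rank $k$.

> **Algorithm 2: Low-rank epoch learner**
>
> **Input:** $k$, $\alpha$, $G$, and a block length $B$
>
> 1. Keep each decision $X$ for a block of $B$ rounds. Treat the block as one step with gain $H=-\frac1{BG}\sum_{t\in\text{block}}\nabla f_t(X)$.
> 2. In epoch $0$, play $0$ for one step.
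> 3. In epoch $j\ge1$, let $\bar X$ be the average decision of epoch $j-1$. Find $Z_j\in\mathcal K$ of rank at most $k$ with $\|Z_j-\bar X\|\le4\min_{\mathrm{rank}(V)\le k}\|V-\bar X\|$.
> 4. Run Algorithm 1 for $M=2^j$ steps, with center $Z_j$ and $\gamma_j=200GL/(\alpha2^j)$. Then start the next epoch.

The best rank-$k$ approximation of $\bar X$ is a valid $Z_j$ and takes at most $k$ oracle calls.

**Theorem 1.** Let $A\ge1$ and $B=\lceil CAkL^3\rceil$, where $C$ is a sufficiently large absolute constant. Under Assumptions 1 and 2, if the losses are $\alpha$-strongly convex, Algorithm 2 ensures

$$\mathrm{Regret}_t(U)=O\big(AkL^6G^2/\alpha\big)$$

for all $t\le T$ and all $U\in\mathcal K$ of rank at most $k$. Its first $t$ rounds use at most $t/A$ oracle calls, one scalar search per block, and $O(tn^2)$ further operations.

**Remark.** With $A=1$, the amortized cost is that of OFW with line search. Each decision is a convex combination of $0$ and oracle answers, and it may have rank much larger than $k$.

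### 4.2 Parameter-Free Algorithms with Time-Varying Constraints

To remove the knowledge of $k$ and $\alpha$, we use the tilted aggregation of MetaGrad (van Erven and Koolen 2016), with the surrogate losses of Wang, Lu and Zhang (2019). The inputs are now gradients $\nabla_t$ with $\|\nabla_t\|\le1$.

> **Algorithm 3: Rank-adaptive learner**
>
> 1. Create an expert $i$ for each pair $k_i\in\{\min(2^j,n):j\ge0\}$ and $\epsilon_i\in\{2^{-j}:2\le j\le\log_2(16T)\}$. Let $A\le4L^2$ be the number of experts.
> 2. Expert $i$ runs Algorithm 2 with rank $k_i$, modulus $2\epsilon_i^2$, gradient bound $2\epsilon_i$, and $B$ as in Theorem 1. Its losses are $\ell_t^i(X)=\epsilon_i\langle\nabla_t,X-X_t\rangle+\epsilon_i^2\|X-X_t\|^2$.
> 3. Given the experts' decisions $X_t^i$, play $X_t=\sum_i\pi_t^i\epsilon_iX_t^i\big/\sum_i\pi_t^i\epsilon_i$, where $\pi_t^i=\exp(-\sum_{\tau<t}\ell_\tau^i(X_\tau^i))$.

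Write $R_t(U)=\sum_{\tau\le t}\langle\nabla_\tau,X_\tau-U\rangle$ and $V_t(U)=\sum_{\tau\le t}\|X_\tau-U\|^2$.

**Theorem 2.** Algorithm 3 is a one-call method. For all $t\le T$, $U\in\mathcal K$ and $k\ge1$, it ensures

$$R_t(U)=O\Big(L^4\sqrt{kV_t(U)}+L^4\sigma_{>k}(U)\sqrt T+L^8k\Big).$$

Moreover, $R_t(U)\le\Gamma:=C'L^4\sqrt T$ for an absolute constant $C'\ge1$.

We now add the constraints.

> **Algorithm 4: Rank-adaptive learner with time-varying constraints**
>
> For stages $j=0,1,2,\dots$:
>
> 1. Start a fresh copy of Algorithm 3 and play its decisions.
> 2. Feed it $\nabla_t=\big(\nabla f_t(X_t)+2^j\nabla g_t^+(X_t)\big)/(2^{j+1}G)$.
> 3. End the stage once the violation accumulated within it reaches $6G\Gamma$.

**Theorem 3.** Under Assumptions 1–3, Algorithm 4 is a deterministic one-call method. For every feasible $U$, it ensures

$$\mathrm{Regret}_T(U)=O(L^4G\sqrt T),\qquad Q_T=O(L^5G\sqrt T).$$

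If the losses are $\alpha$-strongly convex, it also ensures

$$\mathrm{Regret}_T(U)=O\left(\min_{k\ge1}\left\{\frac{L^8G^2k}{\alpha}+L^4G\,\sigma_{>k}(U)\sqrt T\right\}\right).$$

**Remark.** The second term vanishes when $U$ has rank at most $k$. Even for comparators of full rank, both bounds improve polynomially on those of Wang et al. (2025) for these domains.

**Remark.** Only stage $0$ needs a fast rate. On an arbitrary domain, one can run the method of Wan and Zhang (2021) on $f_t+g_t^+$ in stage $0$, run OFW afterwards, and take $\Gamma=\Theta(T^{3/4})$. The same proof gives $O(T^{2/3})$ regret with $O(T^{3/4}\log T)$ CCV. The deterioration in CCV noted by Wang et al. (2025) is therefore avoidable on every domain.

### 4.3 An Implementation in Nearly Linear Time

An exact leading singular pair can be expensive when the spectrum is clustered. The next result removes this idealization. We count operations on real numbers, including elementary functions and Gaussian sampling.

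**Theorem 4.** For every $\delta\in(0,1)$, Algorithm 4 has a randomized implementation that makes no oracle calls. With probability at least $1-\delta$, it satisfies the regret and CCV bounds of Theorem 3 and uses $Tn^2\,\mathrm{polylog}(nT/\delta)$ operations in total.

### 4.4 Lower Bounds

**Theorem 5.** The following statements hold for both domains.

1. Suppose the matrices have at least $k$ rows and columns. For every deterministic one-call method, there are $1$-strongly convex quadratic losses with $G=3$ and a comparator $U$ of rank at most $k$ such that $\mathrm{Regret}_T(U)=\Omega(\min\{k,\sqrt T\})$. This holds with $g_t\equiv0$.
2. Suppose the matrices have more than $T$ rows and columns. For every method, there are linear constraints with $G=1$ and a feasible point of rank one such that $\mathbb E[Q_T]\ge\sqrt T/2$. This holds with $f_t=\frac12\|\cdot\|^2$.

**Remark.** Part 1 shows that the linear dependence on the rank is necessary, even for smooth losses. Part 2 is a matrix version of the $\Omega(\sqrt T)$ bound of Sinha and Vaze (2024).

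## 5 Conclusion and Future Work

For strongly convex losses and low-rank comparators, one linear optimization per round matches the regret and CCV of projection-based methods on trace-bounded domains, up to logarithmic factors. In general, the regret grows linearly with the rank until it reaches $\sqrt T$.

Our logarithmic factors are large, our costs are amortized, and we have not evaluated the methods empirically. Also, the regret lower bound covers only deterministic one-call methods. Whether randomization improves the dependence on the rank against an oblivious adversary remains open.

## References

- Aggarwal, V. 2026. Sharp oracle–regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.
- Allen-Zhu, Z.; Hazan, E.; Hu, W.; and Li, Y. 2017. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NeurIPS*.
- Allen-Zhu, Z.; and Li, Y. 2017. Follow the compressed leader. *ICML*.
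- Alon, N. 1995. Tools from higher algebra. *Handbook of Combinatorics*.
- Balasundaram, H.; Mahendran, K. K.; and Vaze, R. 2026. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671.
- Carmon, Y.; Duchi, J.; Sidford, A.; and Tian, K. 2019. A rank-1 sketch for matrix multiplicative weights. *COLT*.
- Cutkosky, A.; and Orabona, F. 2018. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Garber, D. 2020. On the convergence of stochastic gradient descent with low-rank projections for convex low-rank matrix problems. *COLT*.
- Garber, D. 2026. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
- Garber, D.; and Kretzu, B. 2024. Projection-free online convex optimization with time-varying constraints. *ICML*.
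- Gu, M.; and Eisenstat, S. 1994. A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem. *SIAM J. Matrix Anal. Appl.*
- Gu, M.; and Eisenstat, S. 1995. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.*
- Halko, N.; Martinsson, P.-G.; and Tropp, J. 2011. Finding structure with randomness. *SIAM Review*.
- Hazan, E.; and Kale, S. 2012. Projection-free online learning. *ICML*.
- Hazan, E.; and Kale, S. 2014. Beyond the regret minimization barrier. *JMLR*.
- Kretzu, B.; and Garber, D. 2021. Revisiting projection-free online learning: the strongly convex case. *AISTATS*.
- Lee, Y. T.; and Vempala, S. 2021. Tutorial on the robust interior point method. arXiv preprint.
- Musco, C.; and Musco, C. 2015. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*.
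- Sarkar, D.; and Chakrabartty, A. 2026. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074.
- Sarkar, D.; Chakrabartty, A.; Supantha, S.; Dey, P.; and Sinha, A. 2025. Projection-free algorithms for online convex optimization with adversarial constraints. arXiv:2501.16919.
- Sinha, A.; and Vaze, R. 2024. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.
- Sinha, M. 2026. Lower bounds for linear-oracle online learning. arXiv:2609.38375.
- Tsuda, K.; Rätsch, G.; and Warmuth, M. 2005. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*.
- van Erven, T.; and Koolen, W. 2016. MetaGrad: multiple learning rates in online learning. *NeurIPS*.
- Wan, Y.; and Zhang, L. 2021. Projection-free online learning over strongly convex sets. *AAAI*.
- Wang, G.; Lu, S.; and Zhang, L. 2019. Adaptivity and optimality: a universal algorithm for online convex optimization. *UAI*.
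- Wang, Y.; Wan, Y.; and Zhang, L. 2025. Revisiting projection-free online learning with time-varying constraints. arXiv:2501.16046.
- Warren, H. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.
- Weibel, J.; Gaillard, P.; Koolen, W.; and Taylor, A. 2026. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.

## Appendix A: Theoretical Analysis

### A.1 Proof of Theorem 1

Summing over the complete steps of epoch $j$, let $d_j=\sum\|X-U\|^2$ and $r_j=\sum\langle H,U-X\rangle$. By strong convexity, the regret over all complete blocks is at most

$$B\sum_j\Big(Gr_j-\frac\alpha2d_j\Big).\tag{3}$$

In epoch $0$, we have $Gr_0\le G\sqrt{d_0}\le G^2/\alpha+\alpha d_0/4$.

Let $j\ge1$. Since $U$ has rank at most $k$, we have $\|Z_j-U\|\le5\|\bar X-U\|$. Jensen's inequality gives $\|\bar X-U\|^2\le2^{1-j}d_{j-1}$. By Lemma 2,

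$$Gr_j\le\frac{50GL\,d_{j-1}}{2^j\gamma_j}+97GL\gamma_j2^j=\frac\alpha4d_{j-1}+O\Big(\frac{L^2G^2}\alpha\Big).$$

The negative terms of (3) absorb all the terms $d_j$. There are at most $2L$ epochs, so (3) is $O(BL^3G^2/\alpha)$. Each round of an incomplete block adds at most $\max_d(Gd-\alpha d^2/2)=G^2/(2\alpha)$. This proves the regret bound.

By Lemma 2, the queries and recenterings in the first $t$ rounds use $O(kL^3\lfloor t/B\rfloor)$ calls, which is at most $t/A$ for large $C$. Each extracted eigenvector enters one deflation, the first term of (2) once, and at most two matrices $C_i^2$. Each $C_i^2$ is formed once and stored, so an eigenvector costs $O(n^2)$ operations. Assembling (2) costs a further $O(Ln^2)$ per block, and accumulating gradients costs $O(n^2)$ per round. ∎

### A.2 Proof of Theorem 2

Each of the $A$ experts makes at most $t/A$ calls in $t$ rounds, and $X_t$ is a convex combination of their decisions. Hence Algorithm 3 is a one-call method.

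The loss $\ell_t^i$ is $2\epsilon_i^2$-strongly convex, and its gradient has norm at most $\epsilon_i+4\epsilon_i^2\le2\epsilon_i$. By Theorem 1, expert $i$ has regret $O(k_iL^8)$ against comparators of rank at most $k_i$.

Let $x_i=\epsilon_i\langle\nabla_t,X_t^i-X_t\rangle\in[-\frac12,\frac12]$. Then

$$\exp(-\ell_t^i(X_t^i))\le\exp(-x_i-x_i^2)\le1-x_i.$$

The choice of $X_t$ gives $\sum_i\pi_t^ix_i=0$, so $\sum_i\pi_t^i$ never increases. Therefore $-\sum_{\tau\le t}\ell_\tau^i(X_\tau^i)\le\ln A$ for every expert. Adding the expert's regret, we find $\Lambda=O(L^8)$, with $\Lambda\ge1$, such that

$$\epsilon R_t(U)-\epsilon^2V_t(U)\le\Lambda k\tag{4}$$

for every $\epsilon$ in the grid, every $k\ge1$, and every $U\in\mathcal K$ of rank at most $2k$.

For a general $U=\sum_j\sigma_ju_jv_j^\top$, we use Maurey's sampling argument. Keep the first $k$ terms. Replace the others by $\sigma_{>k}(U)$ times the average of $k$ independent samples, each equal to $u_jv_j^\top$ with probability $\sigma_j/\sigma_{>k}(U)$ for $j>k$. The resulting $U'\in\mathcal K$ has rank at most $2k$, and

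$$\mathbb EU'=U,\qquad\mathbb E\|U'-U\|^2\le\sigma_{>k}(U)^2/k.$$

Applying (4) to $U'$ and taking expectations gives

$$R_t(U)\le\epsilon V'+\frac{\Lambda k}\epsilon,\qquad V':=V_t(U)+\frac{T\sigma_{>k}(U)^2}k\le5T.$$

If $\sqrt{\Lambda k/V'}\le1/4$, the grid contains a point within a factor of two of this value, so $R_t(U)\le3\sqrt{\Lambda kV'}$. Otherwise, $\epsilon=1/4$ gives $R_t(U)\le8\Lambda k$. This proves the first bound. The second follows from the case $k=1$ together with $R_t(U)\le2T$. ∎

### A.3 Proof of Theorem 3

Fix a feasible $U$. Let $\mathrm{Reg}^{(j)}$, $Q^{(j)}$, $R^{(j)}$ and $V^{(j)}$ denote the respective sums over stage $j$, and take $\alpha=0$ for general convex losses. Since $g_t^+(U)=0$, convexity and Theorem 2 give

$$\mathrm{Reg}^{(j)}+2^jQ^{(j)}+\frac\alpha2V^{(j)}\le2^{j+1}GR^{(j)}\le2^{j+1}G\Gamma.\tag{5}$$

Hence a completed stage satisfies $\mathrm{Reg}^{(j)}\le-4\cdot2^jG\Gamma$.

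We first bound the CCV. Since $\mathrm{Reg}^{(j)}\ge-2GT$, stage $j$ can be completed only if $2^j\le T$. There are thus $O(L)$ stages. Each has violation at most $6G\Gamma+2G$, so $Q_T=O(LG\Gamma)$.

For the regret, let $J$ be the last stage. If $J\ge1$, then

$$\mathrm{Regret}_T(U)\le-4G\Gamma(2^J-1)+2^{J+1}G\Gamma\le0.$$

If $J=0$, then (5) gives $\mathrm{Regret}_T(U)\le2GR^{(0)}-\frac\alpha2V^{(0)}\le2G\Gamma$. For $\alpha>0$, substitute the first bound of Theorem 2 for $R^{(0)}$. The claim follows from $c\sqrt V-\alpha V/2\le c^2/(2\alpha)$ and $G\le2G^2/\alpha$.

Finally, restarts preserve the one-call property. ∎

### A.4 Proof of Theorem 4

The preceding proofs use the oracle only for queries and for recentering, and the query budgets sum to $O(T)$. We implement both operations, and the scalar search, directly.

In this proof, $\tilde O$ also hides powers of $\ln(1/\delta)$. An error is *negligible* if it can be made smaller than any fixed negative power of $nT/\delta$ at polylogarithmic cost. In Algorithm 4, the quantities $\gamma^{\pm1}$, $s^{\pm1}$ and $\|Y_t\|$ are all polynomial in $nT$. Each randomized routine below uses fresh randomness and fails with negligible probability. A union bound therefore applies against an adaptive adversary.

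We use the following result, in which the secular equation is solved and the resulting Cauchy matrix is applied by the fast multipole method.

**Lemma 3** (Gu and Eisenstat 1994, 1995). Let a symmetric $n\times n$ matrix $P$ start at zero and undergo at most $N$ symmetric rank-one updates of norm at most $N$. With $n^2\,\mathrm{polylog}(nN)$ operations per update, one can maintain a diagonal matrix $\Sigma$ and a matrix $\tilde Q$ such that $\|\tilde Q-Q\|\le1/N$ and $\|P-Q\Sigma Q^\top\|\le1/N$ for some orthogonal $Q$.

**Tracking $Y_t$.** We maintain a matrix $P$ by Lemma 3. At the start of a phase, we set $P=Y_1$ with $O(k)$ updates.

After each step, let $E=Y_{t+1}-P$. With $\tilde O(1)$ products, the power method on $E^2$ finds a unit vector $x$ with $\|Ex\|\ge\|E\|_{\rm op}/2$. Diagonalizing the compression of $E$ to $\mathrm{span}\{x,Ex\}$ then gives a unit vector $v$ with $|v^\top Ev|\ge\|E\|_{\rm op}/2$. While $|v^\top Ev|>1$, we move $(v^\top Ev)vv^\top$ from $E$ to $P$ and repeat. At the end, $\|E\|_{\rm op}\le2$.

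Each move lowers $\|E\|^2$ by more than one. Each step raises $\|E\|$ by at most $\eta$, so $t$ steps raise $\|E\|^2$ by at most $\eta^2t^2$ in total. Since $\eta^2\le4\kappa/M$, there are at most $4\kappa t$ moves, which is less than the sum of the query budgets.

**Deciding overflow.** For a query $\mathrm{Top}(Y,\theta,r)$, let $\hat r$ count the diagonal entries of $\Sigma$ above $\theta-4.5$. By Weyl's inequality, $Y$ has at most $\hat r$ eigenvalues above $\theta-2$, and at least $\hat r$ above $\theta-7$. We report an overflow if $\hat r\ge r$, and return $\theta I$ if $\hat r=0$. Otherwise we proceed as follows.

**A spectral filter.** For $\mathrm{Im}\,z\ge4$, we have $\|(P-zI)^{-1}E\|_{\rm op}\le1/2$. Richardson iteration, preconditioned by the maintained decomposition, therefore applies $(Y-zI)^{-1}$ to a vector in $\tilde O(n^2)$ operations with negligible error.

Let $y_j=4\cdot2^j$, let $J$ be least with $y_J\ge\|Y-(\theta-1)I\|$, and define

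$$\psi(x)=\sum_{j=0}^J\frac{xy_j}{x^2+y_j^2}=\sum_{j=0}^Jy_j\,\mathrm{Re}\,\frac1{x-\mathrm iy_j}.$$

This function is odd. Its $j$-th term has absolute value at most $\min\{|x|/y_j,\,y_j/|x|\}$, so $|\psi|\le4$. For $1\le x\le y_J$, some $y_j$ lies in $[x,4x]$, so $\psi(x)\ge1/5$.

Consider the polynomial $\chi(x)=\Pr[\mathrm{Bin}(d,\frac12+\frac x8)>d/2]$ on $[-4,4]$. Its coefficients have size $2^{O(d)}$. By Hoeffding's inequality, it is within $e^{-d/800}$ of $0$ for $x\le-1/5$, and of $1$ for $x\ge1/5$.

We evaluate $\chi(\psi(Y-(\theta-1)I))$ on a vector with $d=O(\ln(nT/\delta))$. In $\tilde O(n^2)$ operations and with negligible error, this applies a matrix $F=v(Y)$, where $v=0$ on $(-\infty,\theta-2]$ and $v=1$ on $[\theta,\infty)$. In particular, $\mathrm{rank}\,F\le\hat r$.

**Answering the query.** Following Halko, Martinsson and Tropp (2011), draw a Gaussian $\Omega\in\mathbb R^{n\times\hat r}$. Let $\Pi$ project onto the span of the computed columns of $F\Omega$. If $V$ is an orthonormal basis of the range of $F$, then $F=F\Omega(V^\top\Omega)^\dagger V^\top$. The pseudoinverse of the Gaussian matrix $V^\top\Omega$ has polynomially bounded norm, except with negligible probability. Hence $(I-\Pi)F$ is negligible.

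Write $\approx$ for equality up to negligible error. Let $S$ project onto the eigenvectors of $Y$ above $\theta$, and split $Y-\theta I=N_+-N_-$ into positive and negative parts. Since $S=FS$, we have $\Pi S\approx S$. Together with $N_+=SN_+S$ and $N_-S=0$, this gives

$$\Pi(Y-\theta I)\Pi\approx N_+-(I-S)\Pi N_-\Pi(I-S).$$

The positive part of the right side is $N_+$. By Lemma 1, diagonalizing the compression on the left yields the eigenpairs of a matrix $\tilde N\succeq0$ of rank at most $\hat r$, with $\|\tilde N-N_+\|\le\xi$ for a negligible $\xi$. By Weyl's inequality, $N=(\tilde N-\xi I)_+$ satisfies Definition 3. The query costs $\tilde O(n^2r)$ operations. The matrix $\hat Y_1$ is obtained in the same way from the known range of $Y_1$.

**Recentering.** With probability at least $0.99$ and $\tilde O(n^2k)$ operations, subspace iteration finds a projector $\Pi$ of rank at most $k$ such that $\|\bar X-\Pi\bar X\|$ is at most twice the best rank-$k$ error (Musco and Musco 2015). We repeat it $\tilde O(1)$ times and keep the best result. Then $\Pi\bar X$ is a valid center for the ball, and $\Pi\bar X\Pi$ is a valid center for $\mathcal S$.

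**The scalar search.** Bisection finds a value $\nu_t\ge\nu_{t-1}$ that lies below the exact one by at most a negligible $\xi$. Since $\phi(y+\xi)\le e^\xi\phi(y)$, multiplying the decision by $e^{-\xi}$ keeps it in $\mathcal K$. The proof of Lemma 2 applies to this smaller $\nu_t$, and the rescaling adds at most $\xi$ per step. ∎

### A.5 Proof of Theorem 5

**Part 1.** We may assume $k\le\sqrt T$. One of $0$ and $e_1e_1^\top$ is at distance at least $1/2$ from $X_1$. Calling it $U$ and using $f_t=\frac12\|X-U\|^2$ gives regret at least $1/8$. So we may also assume that $k$ exceeds a large constant.

*Construction.* We work in the space of symmetric matrices supported on the top-left $k\times k$ block, which has dimension $d=k(k+1)/2$. An *atom* is the orthogonal projection of an oracle answer onto this space. It has the form $xy^\top+yx^\top$.

Let $m=\lfloor ck\rfloor$ for a small constant $c$, and split the first $m^2$ rounds into $m$ blocks of length $m$. Each oracle call is assigned to the block of the next decision. For block $j$, draw a symmetric matrix $S_j$ with independent uniform signs on and above the diagonal.

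Let $E_j$ be the span of $I_k$, of $S_1,\dots,S_{j-1}$, and of the atoms from earlier blocks. Let $\tilde S_j$ be the component of $S_j$ orthogonal to $E_j$. For a round $t$ in block $j$, let $H_t$ be the component of $S_j$ orthogonal to both $E_j$ and all atoms obtained before $X_t$ is submitted. Set

$$f_t(X)=\frac12\Big\|X-\frac{I_k}{2k}\Big\|^2-\frac{\langle H_t,X\rangle}k.$$

Since $\|H_t\|\le k$, the gradients have norm at most $3$. Since $\langle H_t,X_t\rangle=0$, the learner's losses are nonnegative.

*Many $H_t$ are large.* At least $m/2$ blocks contain at most $2m$ calls. In such a block, $S_j-H_t$ is an element of $E_j$ plus $2m$ matrices of the form $xy^\top+yx^\top$. Given $E_j$, the $d$ entries of all such matrices are polynomials of degree at most two in

$$P\le m+m^2+4mk\le12cd$$

real variables. By Warren's theorem, $d$ such polynomials in $P\le d$ variables have at most $(16ed/P)^P$ sign patterns in $\{-,0,+\}^d$ (Warren 1968; Alon 1995). For small $c$, this number is at most $e^{d/16}$.

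The matrix $S_j$ is independent of $E_j$. By Hoeffding's inequality, it disagrees with a fixed pattern in fewer than $d/4$ entries with probability at most $e^{-d/8}$. Each disagreement contributes at least one to $\|H_t\|^2$. Thus, with probability at least $1-me^{-d/16}$,

$$\sum_{t\le m^2}\|H_t\|^2\ge\frac{m^2}2\cdot\frac d4\ge\frac{m^2k^2}{16}.\tag{6}$$

*The comparator.* Let $W=\sum_j\tilde S_j$. The summands are orthogonal, so $\|W\|^2\le mk^2$. For $t$ in block $j$, the matrix $H_t$ is orthogonal to $E_j$ and belongs to every later $E_{j'}$. Hence $\langle H_t,W\rangle=\|H_t\|^2$.

For a unit vector $x$, the quantity $x^\top\tilde S_jx$ is the inner product of $S_j$ with a projection of $xx^\top$. It is therefore conditionally centered and subgaussian with variance proxy $2$. It follows that $\Pr[|x^\top Wx|>4\sqrt{mk}]\le2e^{-4k}$. A $\frac14$-net of $9^k$ points gives $\|W\|_{\rm op}\le8k$ with probability at least $1-2\cdot9^ke^{-4k}$.

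Fix an outcome for which this bound and (6) both hold, and put

$$U=\frac{I_k}{2k}+\frac W{16k^2}.$$

Then $U\succeq0$, $\mathrm{tr}\,U=1/2$ and $\mathrm{rank}\,U\le k$. Moreover,

$$\sum_{t\le m^2}f_t(U)\le\frac{m^3}{512k^2}-\frac{m^2}{256k}\le-\frac{m^2}{512k}=-\Omega(k).$$

In the remaining rounds we use $f_t=\frac12\|X-U\|^2$, which cannot reduce the regret.

**Part 2.** Draw independent uniform signs $z_1,\dots,z_T$, and set $g_t(X)=\frac1{2\sqrt T}-z_tX_{1,t+1}$. For $u=(1,z_1/\sqrt T,\dots,z_T/\sqrt T)/\sqrt2$, the matrix $uu^\top$, padded with zeros, is feasible. Since $X_t$ is independent of $z_t$, we have $\mathbb E\,g_t^+(X_t)\ge\mathbb E\,g_t(X_t)=1/(2\sqrt T)$. Summing over $t$ and fixing the worst signs proves the claim. ∎

## Appendix B: Supporting Lemmas

### B.1 Proof of Lemma 2

**Number of phases.** Within a phase, $\|Y_{t+1}-Y_t\|\le\eta$, and $Y_1$ has at most $k$ positive eigenvalues. Every query has threshold at least $L-2-\ln T\ge10$ and budget greater than $k$. An overflow thus implies $\lambda_{k+1}(Y_{t+1})>1$, so $\eta M>1$ by Weyl's inequality.

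The first phase has $\eta=2\sqrt{\kappa/M}$, and each overflow halves $\eta$. Consequently, every phase has

$$\eta\ge\frac1{2M}\ge\frac1{2T},\tag{7}$$

and there are at most $1+\log_2(4\sqrt{\kappa M})\le L$ phases.

**Cost.** The largest powers of two dividing $1,\dots,t$ sum to at most $t(1+\log_2t)$. So a phase of $t$ steps has total budget $O(\kappa Lt)=O(kL^3t)$.

For the regret, we use the following property of (2).

**Lemma 4.** At every step $t$ and for every $\nu\ge\nu_{t-1}$,

$$\mathrm{tr}\,W_t(\nu)\le\mathrm{tr}\,\phi(Y_t-\nu I),\qquad\|W_t(\nu)-\phi(Y_t-\nu I)\|\le(24L-1)\eta.$$

**Growth of the potential.** Fix a phase with $N$ steps, and let

$$\Phi(Y,\nu)=\frac{\nu-L}s+\mathrm{tr}\,\Psi(Y-\nu I).$$

For $\nu_{t-1}\le\nu<\nu_t$, Lemma 4 gives $\mathrm{tr}\,\phi(Y_t-\nu I)\ge\mathrm{tr}\,W_t(\nu)>1/s$. Thus $\partial_\nu\Phi<0$ on this interval, and $\Phi(Y_t,\nu_t)\le\Phi(Y_t,\nu_{t-1})$.

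By Lemma 1, the gradient $\nabla_Y\Phi=\phi(Y-\nu I)$ is $1$-Lipschitz. Using Lemma 4 again,

$$\begin{aligned}\Phi(Y_{t+1},\nu_t)&\le\Phi(Y_t,\nu_t)+\langle\phi(Y_t-\nu_tI),Y_{t+1}-Y_t\rangle+\eta^2/2\\&\le\Phi(Y_t,\nu_{t-1})+\frac\gamma{s^2}\langle H_t,X_t\rangle+24L\eta^2.\end{aligned}$$

Summing over the phase gives

$$\Phi(Y_{N+1},\nu_N)\le\Phi(Y_1,L)+\frac\gamma{s^2}\sum_{t=1}^N\langle H_t,X_t\rangle+\frac{96L\gamma^2N}{s^2}.\tag{8}$$

**The two endpoints.** Put $c=L-1$. For $j\le k$, let $z_j=\sigma_j(Z)/s$ and $u_j=\sigma_j(U)/s$, padded with zeros if necessary. We have $\Psi(y)\le\frac12(y+1)^2+1$ for all $y$, and the nonpositive eigenvalues of $Y_1$ contribute at most $ne^{-L}\le1$. Hence

$$\Phi(Y_1,L)\le\frac12\sum_{j\le k}(z_j-c)^2+k+1.\tag{9}$$

In the other direction, $\Psi(y)\ge\frac12(y+1)_+^2\ge(y+1)u-u^2/2$ for all $u\ge0$. We apply this to the $k$ largest eigenvalues of $Y_{N+1}-\nu_NI$. We also use $\sum_ju_j\le1/s$, $\nu_N\ge L$, and von Neumann's inequality $\sum_j\lambda_j(Y_{N+1})u_j\ge\langle Y_{N+1},\bar U\rangle/s$. This yields

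$$\Phi(Y_{N+1},\nu_N)\ge\frac{\langle Z,U\rangle+\gamma\sum_t\langle H_t,U\rangle}{s^2}-\sum_{j\le k}\Big(cu_j+\frac{u_j^2}2\Big)+\Delta,\tag{10}$$

where $\Delta=\sum_{j>k}\Psi(\lambda_j(Y_{N+1})-\nu_N)\ge0$.

By Mirsky's inequality, $\sum_j(u_j-z_j)^2\le\|U-Z\|^2/s^2$. Therefore

$$c\sum_{j\le k}(u_j-z_j)\le\frac{kc^2}2+\frac{\|U-Z\|^2}{2s^2}.$$

Combining this with (8)–(10) and $kc^2+k+1\le kL^2$, we obtain

$$\sum_{t=1}^N\langle H_t,U-X_t\rangle\le\frac{\|U-Z\|^2+s^2(kL^2-\Delta)}\gamma+96L\gamma N.\tag{11}$$

**Overflows pay for restarts.** Suppose the phase ends in an overflow. Then at least $e^9\kappa b$ eigenvalues of $Y_{N+1}$ exceed $\nu_N-9-\ln b$. Each of them beyond the first $k$ contributes at least $e^{-9}/b$ to $\Delta$. Hence $\Delta\ge\kappa-k\ge4kL^2$.

Let the phases have scales $s_0,2s_0,\dots,2^Js_0$. The terms $s^2(kL^2-\Delta)$ then sum to at most

$$kL^2s_0^2\Big(4^J-3\sum_{j<J}4^j\Big)=kL^2s_0^2=\frac{\gamma^2M}5.$$

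Summing (11) over the at most $L$ phases proves the lemma. ∎

### B.2 Proof of Lemma 4

We compare (2) with (1) term by term.

**The first term.** The function $v(y)=\phi(y-\nu)w_t(y)$ is nondecreasing. It is $3$-Lipschitz, because $w_t$ is $\frac\pi2$-Lipschitz and varies only where $\phi(y-\nu)\le1$. It vanishes for $y\le m-1$, and $\theta_t\le m-1$, so $v(\max(Y_t,\theta_t))=v(Y_t)$. Definition 3, Lemma 1 and (7) give

$$\mathrm{tr}\,v(\hat Y_t)\le\mathrm{tr}\,v(Y_t),\qquad\|v(\hat Y_t)-v(Y_t)\|\le3\eta.$$

**The stored bands.** The dyadic schedule, which resembles those used in interior point methods (Lee and Vempala 2021), limits the age of each band. Fix $m-L<i<m$, and note that $i\ge1$. Let $b$ be the least power of two with $b\ge e^{\nu_{t-1}-i-1}$. Since this exponent is nonnegative, $b\le e^{\nu_{t-1}-i}$.

Let $\tau'\le t$ be the last step for which $b$ divides $\tau'-1$. If $\tau'=1$, then $\theta_{\tau'}=0\le i-1$. Otherwise, since the multipliers are nondecreasing,

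$$\theta_{\tau'}\le\nu_{t-1}-2-\ln b\le i-1.$$

So the step $\tau$ that defines $C_i$ satisfies $t-\tau+1\le b$.

Put $C_i^*=h(Y_t-iI)$. Since $h(y-i)$ vanishes for $y\le\theta_\tau$, Lemma 1 and (7) give

$$\|C_i-C_i^*\|\le3\|\hat Y_\tau-\max(Y_\tau,\theta_\tau)\|+3\|Y_\tau-Y_t\|\le3\eta b\le\rho_i.$$

By the definition of $a_i$, it follows that $\|a_iC_i\|\le\|C_i^*\|$ and $\|a_iC_i-C_i^*\|\le2\rho_i$. The first inequality says that $\mathrm{tr}(a_i^2C_i^2)\le\mathrm{tr}((C_i^*)^2)$. Both $a_iC_i$ and $C_i^*$ have operator norm at most $2$, so the second gives

$$e^{i-\nu}\big\|a_i^2C_i^2-(C_i^*)^2\big\|\le8e^{i-\nu}\rho_i\le24\eta.$$

**The omitted bands.** The terms of (1) with $i\le m-L$ vanish for $y\ge m-L+1$. They therefore form a positive semidefinite matrix whose eigenvalues are at most $e^{1-L}$. Omitting it can only lower the trace, and its norm is at most $\sqrt n\,e^{1-L}\le\eta$.

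Adding the three parts proves the trace inequality and bounds the error by $3\eta+24(L-1)\eta+\eta\le(24L-1)\eta$. ∎
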